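# The number of cone intersections produced by Mladineo's global maximization algorithm

Claude

*Autonomous unpublished manuscript*

Mladineo's algorithm maximizes a Lipschitz function of $N$ variables by sampling at the highest point of a surface made of cones. It finds that point by keeping a list of the corners of the surface. We show that, for fixed $N\ge3$, the largest number of corners reached within $n$ steps has order $n^{\lfloor N/2\rfloor+1}$. Thus the points chosen by the algorithm can be as bad as arbitrary points. The lower bound holds on the unit cube, from one fixed starting point, in exact arithmetic, however ties are broken. The function depends on $n$, and its Lipschitz constant approaches the bound used by the algorithm from below. With a fixed margin there are only $O(n)$ corners. For freely placed sample points, we show that the relative maxima alone can attain the order $n^{\lfloor N/2\rfloor+1}$.

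*Key words:* Global Maximum, Lipschitz Condition, Worst Case, Voronoi Diagram.

## 1. Introduction

Mladineo [12] extended the method of Pijavskii [13] and Shubert [14] to several variables. Her procedure intersects each new cone with $N$ others and stores the intersections that lie on the approximating surface. She observed that, for $N>2$, a program would have to intersect only nearby cones if the work per iteration was not to grow. This paper determines how many intersections there can be.

The number of function evaluations is now well understood [2, 4, 6]. The belief that the remaining work grows like $n^{\Omega(N)}$ [2, 4] rests on bounds for Voronoi diagrams of arbitrary points. The surface projects to an additively weighted Voronoi diagram, which has $O(n^{\lfloor N/2\rfloor+1})$ vertices [1]. Cones of equal height attain this order when $N$ is odd [7], and the worst case for a single cell is found in [3]. In those constructions the points are placed at will. Here they are chosen by the algorithm, which tends to keep them apart, and only the function values are at our disposal.

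We prove that the upper bound is nevertheless attained for every $N\ge3$, by functions satisfying the strict Lipschitz condition of [12]. As in the examples of Klee and Minty [8] for the simplex method, the method's own rule leads it into the worst case. The result applies to programs that list the corners. It is not a lower bound for every way of locating the highest point.

Section 2 gives definitions and upper bounds. Section 3 shows how function values can steer the search. The main theorem is proved in Section 4, and relative maxima are counted in Section 5.

## 2. The sampling rule and its corners

Let $I^N=[0,1]^N$, with the Euclidean norm, and suppose that $|f(x)-f(x')|<K\|x-x'\|$ for $x\ne x'$. After dividing by $K$, we take $K=1$. The *cone* at $a$ is
$$C_a(x)=f(a)+\|x-a\|.$$
Given samples $x_0,\dots,x_n$, put
$$F_n=\min_{i\le n}C_{x_i},\qquad M_n=\max_{I^N}F_n.$$
A *run* is a sequence with $F_n(x_{n+1})=M_n$ for every $n$.

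A cone is *active* at $x$ if it equals $F_n$ there. A *corner* is an interior point of the cube at which $N+1$ active cones have affinely independent gradients. Constants implied by $O(\cdot)$ depend only on $N$.

The first bound is Aurenhammer's [1]. It rests on the linearization behind Proposition 3.2 of [12].

**Proposition 2.1.** *For arbitrary samples, $F_n$ has $O(n^{\lfloor N/2\rfloor+1})$ corners, and any $N+1$ cones define at most two. Every interior relative maximum is a corner.*

**Proof.** Put $h_i=f(x_i)$, $z=F_n(x)$ and $v=\|x\|^2-z^2$. Since $F_n$ is 1-Lipschitz and $F_n(x_i)=h_i$,
$$v-2x_i\cdot x+2h_iz+\|x_i\|^2-h_i^2=\|x-x_i\|^2-(z-h_i)^2\ge0.$$
These inequalities define a polyhedron in the variables $(x,z,v)\in R^{N+2}$. At a corner, $N+1$ independent inequalities are tight, so the lifted point lies on a vertex or an edge.

The line defined by these $N+1$ equations is not contained in the quadric $v=\|x\|^2-z^2$, because the corner is an isolated solution of its cone equations. It therefore meets the quadric at most twice. By the upper bound theorem [9], a polyhedron given by $n+1$ inequalities in $R^{N+2}$ has $O(n^{\lfloor N/2\rfloor+1})$ faces.

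A sample point is a strict relative minimum. At any other interior point that is not a corner, some $d\ne0$ has the same nonnegative inner product with all active gradients. All active cones then increase strictly along $d$. ∎

With a margin in the Lipschitz constant, nearby cones do suffice. The proof is the packing argument used for well-spaced meshes [11].

**Proposition 2.2.** *Suppose $f$ has Lipschitz constant $\theta<1$. At any step of a run, each cone is active together with at most $(1+32/(1-\theta)^2)^N$ others. For fixed $\theta$ and $N$, the number of corners is therefore at most proportional to $n$.*

**Proof.** Put $R_i=M_n-f(x_i)$. For $i<j$ we have $C_{x_i}(x_j)\ge M_{j-1}\ge M_n$. Hence $\|x_i-x_j\|\ge R_i$, and so
$$\|x_i-x_j\|\ge\tfrac12\max(R_i,R_j).$$
Suppose both cones are active at a point, at distances $d_i\le R_i$ and $d_j\le R_j$ from their samples. Then $|d_i-d_j|\le\theta\|x_i-x_j\|$ and $\|x_i-x_j\|\le d_i+d_j$, which give
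$$\|x_i-x_j\|\le 2\min(R_i,R_j)/(1-\theta).$$
Thus every such neighbor $x_j$ of $x_i$ has $R_j\ge(1-\theta)R_i/4$. The neighbors are at least $(1-\theta)R_i/8$ apart and lie within $2R_i/(1-\theta)$ of $x_i$. Comparing volumes gives the bound. ∎

## 3. Steering the search

We will make many cones pass close to one point with almost equal gradients. Their samples will lie at very different distances from that point. The near samples have to come first, since a far cone would exclude them, whereas the search naturally proceeds from large scales to small. We therefore lead it down through the scales and leave low, unsampled peaks along the way. It later returns to these in reverse order.

Let $u_0,\dots,u_N$ be unit vectors with $u_b\cdot u_c=-1/N$ for $b\ne c$. Put
$$E=\|u_0-u_1\|=\sqrt{2+2/N},\qquad L_b(y)=u_b\cdot y+1/N.$$
Then $\sqrt2<E<2$. The set $\{\min_bL_b\ge0\}$ is the simplex with vertices $u_b$, and $\min_b u_b\cdot d\le-\|d\|/N$ for all $d$.

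Suppose that functions $W_0,\dots,W_N$ have a common value $z$ at $x$, and that $\|\nabla W_b-u_b\|\le1/(2N)$ on a convex set containing $x$. On that set it follows that
$$\min_bW_b(x')\le z-\|x'-x\|/(2N).\tag{1}$$

Let $R\ge3$ be a constant depending only on $N$, to be fixed in Section 4, and let $\eta\le1/(2N)$. An *$\eta$-pocket* with *apex* $x$ and *scale* $t>0$ is a family of $C^1$ functions $W_0,\dots,W_N$, its *walls*, such that
$$W_b(x)=t/N,\qquad \|\nabla W_b-u_b\|\le\eta\quad\text{on }B(x,Rt).$$
Its *height* is $t/N$ and its *ball* is $B(x,Rt)$. Its *interior* is the part of the ball where all walls are positive. By (1), the interior lies within $2t$ of the apex, and the apex is the only maximizer of $\min_bW_b$ in the ball.

To use the *coordinates of the pocket*, move the apex to the origin and divide lengths and values by $t$. The walls then become $L_b+O(\eta)$.

A *stage* consists of sampling the apex and answering $-\rho t$. In the coordinates of the pocket, the new cone is $W(y)=\|y\|-\rho$. *Child $b$* is the family of walls obtained by replacing $W_b$ with $W$. This replacement of a simplex by its corners resembles Wood's multidimensional bisection [15].

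**Proposition 3.1.** *Let $\eta$ and $\zeta=|1-\rho|$ be sufficiently small. In the coordinates of the pocket, the walls of child $b$ have a common value $z_b$ at a unique point $y_b$ near $u_b$, and*
$$y_b=u_b+O(\eta+\zeta),\qquad z_b=\frac{1-\rho}{N+1}+O(\eta).$$
*These depend continuously on $\rho$ and on the walls. If $z_b>0$, the child is an $O(\eta+\zeta)$-pocket whose ball lies in the parent's ball, and $W_b>1$ there. The interiors of these pockets partition the part of the parent's interior where $W>0$.*

**Proof.** For the walls $L_c$, the solution is $z_b=(1-\rho)/(N+1)$ and $y_b=(1-Nz_b)u_b$. The Jacobian in $(y,z)$ has rows $(u_c,-1)$ and is nonsingular. The inverse function theorem gives existence, uniqueness, continuity and the estimates in a fixed small ball $U_b$ about $u_b$.

The child's ball lies within $O(\eta+\zeta)$ of $u_b$, and $\nabla W=u_b+O(\eta+\zeta)$ there. Choose the $U_b$ disjoint, and so small that $W_b>1$ and (1) applies to the child's walls on $U_b$.

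A point of the parent's interior with $W>0$ has $L_c\ge-R\eta$ for all $c$, and $\|y\|>1-\zeta$. The simplex meets the unit sphere only at its vertices, so this point lies in some $U_b$. By (1), $z_b>0$ and the point lies in the interior of child $b$. The reverse inclusion follows from $W_b>1$. ∎

We call $y_b$ and $z_b$ the apex and height of the child even when $z_b=0$. A stage is *$\delta$-accurate* if it starts from a $\delta$-pocket, $|1-\rho|\le\delta$, and, for all $b$,
$$\|y_b-u_b\|\le\delta,\qquad 0\le z_b\le\delta.$$

Let $p,l,q$ be distinct indices. A *block* of type $(p,l,q)$ consists of three stages. The second takes place in child $p$ of the first, and the third in child $l$ of the second. Child $q$ of the third stage is the *output*. Child $p$ of the second stage is called *dormant*. Put
$$g=(u_l-u_p)/E,\qquad \nu=u_q-(u_p+u_l)/2.\tag{2}$$
These two vectors are orthogonal.

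**Proposition 3.2.** *For every small $\delta>0$ there are $\varepsilon,\eta\in(0,\delta)$ with the following property. Given any $\eta$-pocket of scale $t$ and any $h\in[0,\eta t]$, the three answers of a block can be chosen so that:*

(a) *all three stages are $\delta$-accurate and the output is a $\delta$-pocket;*

(b) *the dormant child has height $h$, and all other children have height at least $\eta t$;*

(c) *if $a$ is the dormant apex, then throughout the ball of the output,*
$$\left\|\frac{x-a}{\|x-a\|}-g-\varepsilon\nu\right\|\le\delta\varepsilon.$$

**Proof.** First suppose that the walls are exactly the $L_b$ and that $h=0$. Choose $\mu$ small compared with $\delta$, and then $\lambda$ small compared with $\mu$.

In the first stage take $\rho=1-\lambda(N+1)/N$. All children have scale $\lambda$. In its own coordinates, child $p$ has the walls $L_c$ for $c\ne p$, together with
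$$W_p(y)=\frac{\|(1-\lambda)u_p+\lambda y\|-\rho}{\lambda}\ge L_p(y).$$
The inequality is strict off the line through $0$ and $u_p$. We use these coordinates from now on.

In the second stage take $\rho=1$. The dormant child has apex $a=u_p$ and height $0$. For $b\ne p$, all walls of child $b$ vanish at $u_b$ except $W_p$, which is positive. Thus $y_b\ne u_b$, and (1) gives $z_b>0$. In particular, child $l$ is an $O(\lambda)$-pocket of some scale $s>0$, with $s=O(\lambda)$.

In the third stage take $\rho=1-\mu$. By Proposition 3.1, all children have positive height and are $O(\mu)$-pockets.

A point in the ball of the output has the form $y=y_l+s(u_q+O(\mu))$. For $c\ne p,l$ we have $L_c(a)=0$ and $L_c(y_l)=s/N$. Hence
$$u_c\cdot(y-a)=L_c(y)=s\bigl(1/N+u_c\cdot u_q+O(\mu)\bigr)=s\bigl(u_c\cdot\nu+O(\mu)\bigr).$$
These $N-1$ vectors $u_c$ form a basis of $g^\perp$. The component of $y-a$ orthogonal to $g$ is therefore $s(\nu+O(\mu))$. Also $y-a=Eg+O(\lambda)$. So
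$$\frac{y-a}{\|y-a\|}=g+\frac sE\bigl(\nu+O(\mu)\bigr).$$
With $\varepsilon=s/E$, this proves (a) and (c) with $\delta/2$ in place of $\delta$.

Now keep $\lambda,\mu,\varepsilon$ fixed and consider an $\eta$-pocket. Use the same $\rho$ in the first and third stages. In the exact case, the dormant height as a function of the second $\rho$ is $(1-\rho)/(N+1)$. For small $\eta$, the intermediate value theorem therefore gives a $\rho$ that produces height $h$, with $\rho\to1$ as $\eta\to0$.

By Proposition 3.1, all three stages converge to the exact ones as $\eta\to0$, uniformly over the pockets and values of $h$ allowed. Thus (a), (b) and (c) hold when $\eta$ is small enough. ∎

We also need a first pocket.

**Proposition 3.3.** *Let $N\ge3$ and $x_0=(3/5,\dots,3/5)$. There are a choice of the $u_b$, an interior point $o_0$, and a compact set $S\subset I^N$ not containing $o_0$, with the following property. For every small $t>0$, values can be prescribed on $S$ so that:*

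(a) *they have Lipschitz constant less than $1$ and are bounded above by a negative constant;*

(b) *every run from $x_0$ begins with $N+2$ points of $S$, and $N+1$ of their cones form an $O(t)$-pocket with apex $o_0$ and scale $t$;*

(c) *$F_{N+1}$ is positive only on $S$ and in the interior of this pocket, and all other cones at points of $S$ exceed a positive constant on a fixed neighborhood of $o_0$;*

(d) *only $O(1)$ samples fall in $S$ while $M_n>0$.*

**Proof.** Let $e_j$ be the coordinate vectors, and put
$$r_1=\sqrt{\frac N{N+1}},\qquad r_0=\frac1{\sqrt N}-\frac{r_1}N,\qquad u_0=\frac{(1,\dots,1)}{\sqrt N},\qquad o_0=r_0u_0.$$
Then $0<r_0\le1/3$, and the vectors $u_j=(o_0-e_j)/r_1$ complete a regular family. With $D=\|x_0-e_1\|>0.9$, prescribe provisionally
$$f(x_0)=2/5-D,\qquad f(0)=-r_0,\qquad f(e_j)=-r_1.$$
These values are negative and satisfy the strict Lipschitz condition.

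The farthest point from $x_0$ is $x_1=0$. If $F_1(x)\ge2/5$, then
$$\|x\|\ge\tfrac25,\qquad \|x\|^2-\tfrac65\textstyle\sum_jx^j\ge-\tfrac15.$$
On the cube, $\sum_jx^j\ge\max(\|x\|,\|x\|^2)$. The only solutions are therefore the $e_j$, where $F_1=2/5$. Since $\sqrt2-r_1>2/5$, sampling one $e_j$ does not lower the surface at another. The next $N$ samples are thus the $e_j$.

At $o_0$, the cones at $0,e_1,\dots,e_N$ vanish and have gradients $u_b$, while $C_{x_0}(o_0)>2/5-r_0>0$. Choose $\beta>0$ so that $B(o_0,2\beta)$ lies in the cube, (1) applies on it, and $C_{x_0}$ exceeds a positive constant on it. Choose $c>0$ smaller than $\beta/2$ and smaller than the absolute values of the $N+2$ answers. Prescribe $f=-c$ on
$$Z=\{x\in I^N:\ \|x-o_0\|\ge2\beta,\ F_{N+1}(x)\ge-c/2\}.$$
For $x\in Z$ and $i\le N+1$ we have $0<f(x)-f(x_i)\le\|x-x_i\|-c/2$.

Let $S$ consist of $Z$ and the first $N+2$ samples. Finally add $t/N<c/2$ to every value. This gives (a), (b) and (c). While $M_n>0$, samples in $Z$ are at least $c/2$ apart, which gives (d). ∎

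## 4. The worst case of the algorithm

**Theorem 4.1.** *Let $N\ge3$. There is $c_N>0$ such that, for every sufficiently large $n$, some function $f$ on $I^N$ with Lipschitz constant less than $1$ has the following property. Every run from $(3/5,\dots,3/5)$ reaches, within $n$ steps, a surface with at least*
$$c_N\,n^{\lfloor N/2\rfloor+1}$$
*corners. At $c_Nn^{\lceil N/2\rceil}$ or more of them, the surface is higher than $\max f$.*

By Proposition 2.1, the first exponent is best possible. The last assertion shows that the list remains long even if every corner below the best known value is discarded.

**Proof.** Put $k=\lceil N/2\rceil\ge2$ and fix $m\ge2$. We construct a function for which the required surface appears within $O(m)$ steps.

*Step 1: The types of block.* Name $2k$ of the indices $p_1,l_1,\dots,p_k,l_k$. If $N$ is odd, put $q_\alpha=p_{\alpha+1}$, cyclically. If $N$ is even, put $q_\alpha=p_k$ for $\alpha<k$, and let $q_k$ be the one unused index. *Class $\alpha$* consists of the blocks of type $(p_\alpha,l_\alpha,q_\alpha)$. Define $g_\alpha,\nu_\alpha$ by (2).

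A vector $w$ is specified by the numbers $w_b=u_b\cdot w$, subject only to $\sum w_b=0$. The equations $\nu_\alpha\cdot w=0$ and $g_\alpha\cdot w=\sigma$ become
$$w_{l_\alpha}-w_{p_\alpha}=E\sigma,\qquad w_{q_\alpha}-w_{p_\alpha}=E\sigma/2.\tag{3}$$
For odd $N$, summing around the cycle gives $\sigma=0$, and then $w=0$.

For even $N$, there is exactly one solution for each $\sigma$. Fix the solution with $\sigma=-2/E$. It has $w_{l_k}=-2+3/(N+1)$, and all its other coordinates are at least $-1+3/(N+1)$. Since $N\ge4$,
$$w_{l_k}<\sigma<-1<w_b\qquad(b\ne l_k).\tag{4}$$
Put $\tau^*=(1+1/N)/(\sigma-w_{l_k})>1$ and $R=3+2\tau^*\|w\|$. For odd $N$ take $R=3$.

In both cases, for each $J=(i_1,\dots,i_k)\in\{2,\dots,m\}^k$, the system
$$\nu_\alpha\cdot y+i_\alpha=0\quad(1\le\alpha\le k),\qquad (g_\alpha-g_1)\cdot y=0\quad(2\le\alpha\le k)\tag{5}$$
has rank $2k-1$. Its solution set is a point for odd $N$, and a line parallel to $w$ for even $N$. Choose $Y\ge2$ so that each of these systems has a solution of norm at most $Y-1$.

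*Step 2: The values.* Start from the pocket of Proposition 3.3 and form a chain of $T=km+m+1$ blocks, each beginning in the output of the preceding one. The first $km$ blocks comprise $m$ of each class. The remaining $m+1$, called the *tail*, have class $k$ and dormant height $0$. Omit the third stage of the last block, and let $o$ be that block's dormant apex.

The accuracies are chosen backwards. Let $\varepsilon_i,\eta_i$ be the numbers given by Proposition 3.2 for accuracy $\delta_i$. Take $\delta_T=\delta_0$, a sufficiently small constant depending only on $N$, and put
$$\delta_i=\eta_{i+1}\quad(km<i<T),\qquad \delta_i=\min(\eta_{i+1},\gamma\varepsilon_{i+1})\quad(i\le km).$$
The number $\gamma\in(0,1)$ will be fixed in Step 5. Take the first pocket small enough to be an $\eta_1$-pocket.

Proposition 3.2(b) gives a positive lower bound for all nondormant heights that does not depend on the dormant heights. We may therefore give the first $km$ dormant children heights
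$$0<h_1<\dots<h_{km},$$
all smaller than every nondormant height.

Write $a_s$ and $t_s$ for the apex and scale of the pocket at stage $s$. At each stage one child, with index $j(s)$, leads towards $o$. At the last stage this is the dormant child. Since $t_{s+1}=O(\delta_0t_s)$,
$$o=a_s+t_s\bigl(u_{j(s)}+O(\delta_0)\bigr).\tag{6}$$
Every child of stage $s$ that is not dormant and does not lead towards $o$ is *closed*: we prescribe the value $-t_s$ at its apex.

Call the points of $S$, the points $a_s$ and the closed apexes *early*. Call the first $km$ dormant apexes *late*. The same words apply to their cones.

It remains to give the late values. Let $t^*$ and $B^*$ be the scale and ball of the first pocket of the tail. All stages of the tail have scale at least $\omega t^*$, where $\omega=\prod_{i>km}\eta_i$. Put
$$\kappa=\delta_0\omega t^*,\qquad r=\delta_0\kappa/Y.$$
Let $C_{\alpha,i}$ be the late cone of the $i$th block of class $\alpha$, and let $\varepsilon_{\alpha,i}$ be that block's $\varepsilon$. Choose the value at its apex so that
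$$C_{\alpha,i}(o)=-\kappa+ri\varepsilon_{\alpha,i}.$$
A late apex created at stage $s$ then has value $-(E+O(\delta_0))t_s$. By Proposition 3.2(c), for $o+ry\in B^*$,
$$C_{\alpha,i}(o+ry)=-\kappa+r\Bigl[g_\alpha\cdot y+\varepsilon_{\alpha,i}\bigl(\nu_\alpha\cdot y+i+\varphi_{\alpha,i}(y)\bigr)\Bigr],\tag{7}$$
where
$$\varphi_{\alpha,i}(0)=0,\qquad\|\nabla\varphi_{\alpha,i}\|\le\gamma,\qquad \varepsilon_{\alpha,i}\le\gamma,\qquad\varepsilon_{\alpha,i-1}\le\gamma\varepsilon_{\alpha,i}.$$

*Step 3: The run.* We first show that the pockets do not interfere with one another.

> (I) Let $Q$ be a child of stage $s$. An early cone that is not a wall of $Q$, and is not erected at the apex of $Q$ or of a descendant, exceeds $t_s/5$ within distance $t_s/10$ of the apex of $Q$.

At this apex, the wall that $Q$ has dropped exceeds $t_s$. The cone at a closed sibling has value $(E-1+O(\delta_0))t_s>0.4t_s$. If $Q$ does not lead towards $o$, cones of later stages have value $(E+O(\delta_0))t_s$. For all these cones, (I) follows because they are 1-Lipschitz. The remaining cones are covered by (I) for the parent, or by Proposition 3.3(c) at the first stage. This proves (I) by induction.

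Call a pocket *waiting* if its walls have been erected but its apex has not been sampled. We claim that, from step $N+1$ until no pocket is waiting:

* outside $S$, the set $\{F_n>0\}$ is the union of the interiors of the waiting pockets;
* on each such interior, $F_n$ is the minimum of the pocket's walls.

This holds initially by Proposition 3.3. When it holds, the next sample is either a point of $S$ or the apex of a highest waiting pocket.

A sample in $S$ changes no waiting pocket. Sampling $a_s$ replaces its pocket by the children of positive height, by Proposition 3.1. Sampling a closed apex removes its pocket, since the new cone is negative throughout that interior. By (I), neither operation affects any other waiting pocket.

Children are lower than their parents. By the choice of the $h_i$, the late apexes are therefore sampled after all other apexes, in reverse order of their blocks. A late cone removes its own pocket. Every pocket still waiting at that time is dormant and belongs to a stage $s$ of an earlier block. On it the new cone equals $(E+O(\delta_0))t_s$, so that pocket is unaffected. This proves the claim.

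Thus every run samples all the prescribed apexes, and takes no other samples outside $S$ in the meantime. By Proposition 3.3(d), this takes $O(m)$ steps. Let $F$ be the surface just after the last late sample.

*Step 4: The Lipschitz condition.* We must check that $C_a(a')>f(a')$ for every ordered pair of distinct prescribed points. All prescribed values are negative. Pairs in $S$ are covered by Proposition 3.3. If exactly one of the points lies in $S$, then $C_a(a')>0$, provided the first pocket is small.

Assign to stage $s$ the point $a_s$ and the closed or late apexes of its children. There are four cases.

1. If $a'$ belongs to an earlier stage $s$ than $a$, then $C_a(a')\ge(1-O(\delta_0))t_s>0$.

2. If both belong to stage $s$, their distance is at least $(1-O(\delta_0))t_s$. Their values differ by at most $(E-1+O(\delta_0))t_s$, which is smaller.

3. If $a'$ belongs to a later stage and $a$ is early, then $a'$ lies in the interior of the child of $a$'s stage that leads towards $o$. There $C_a$ is positive, either as a wall or by (I).

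4. Suppose $a'$ belongs to a later stage $s$ and $a$ is late, of class $\alpha$.

In the fourth case, first let $a'$ be early, and write $j=j(s)$. By (6), $(a'-o)/t_s$ is within $O(\delta_0)$ of $-u_j$, or of $u_b-u_j$ where child $b$ is closed. Now
$$g_\alpha\cdot(-u_j)\ge-E/2,\qquad g_\alpha\cdot(u_b-u_j)\ge-E/2,$$
the second inequality failing only for $(b,j)=(p_\alpha,l_\alpha)$. That exception does not occur. Indeed, $j=l_\alpha$ only in the second stage of a block of class $\alpha$, where child $p_\alpha$ is dormant. Convexity of $C_a$ and (7) now give
$$C_a(a')\ge C_a(o)+\nabla C_a(o)\cdot(a'-o)\ge-(E/2+O(\delta_0))t_s.$$
This exceeds $f(a')=-(1+O(\delta_0))t_s$.

If $a'$ is also late, it is enough to find a point where $C_{a'}<C_a$, because $f(a')\ge C_a(a')$ would imply $C_{a'}\ge C_a$ everywhere. Step 5, which does not use the present step, shows that every late cone is one of exactly $N+1$ active cones at some corner. By affine independence of the gradients, it is strictly lowest at some nearby point.

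The prescribed set consists of $S$ and finitely many other points, so the values have a Lipschitz constant $\theta<1$. Extend them by McShane's formula [10], $\min_a\{f(a)+\theta\|x-a\|\}$, and truncate at the largest prescribed value. This defines $f$ on $I^N$, with
$$\max f\le-\omega t^*/2.\tag{8}$$

*Step 5: The corners.* For each $J$, consider the equations
$$\frac{C_{\alpha,i_\alpha}-C_{\alpha,i_\alpha-1}}{r\varepsilon_{\alpha,i_\alpha}}=0\quad(1\le\alpha\le k),\qquad \frac{C_{\alpha,i_\alpha}-C_{1,i_1}}r=0\quad(2\le\alpha\le k).\tag{9}$$
In the variable $y$ of (7), the radius of $B^*$ is $Rt^*/r$, which does not depend on $\gamma$. By taking $\gamma$ small, we can therefore make the left sides of (9) as close as we wish to those of (5), in $C^1$ on all of $B^*$.

At a solution of (9), $\nu_\alpha\cdot y$ is close to $-i_\alpha$. The term containing $\varepsilon_{\alpha,i}$ in (7) is then positive for $i>i_\alpha$ and negative for $i<i_\alpha$. Among the latter terms, the one with $i=i_\alpha-1$ is strictly smallest once $\gamma m$ is small. Hence the $2k$ cones in (9) are equal, and are strictly below all other late cones. In particular, different $J$ give different points.

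*Odd $N$.* The inverse function theorem gives a nonsingular solution of (9) with $\|y\|\le Y$. Its $2k=N+1$ cones have value $-(1+O(\delta_0))\kappa$. Every early cone is nonnegative at $o$, either as a wall or by (I), and so is at least $-rY=-\delta_0\kappa$ at the solution. This gives $(m-1)^k$ corners. By (8), all are higher than $\max f$.

*Even $N$.* The solutions of (9) include a curve that is $C^1$-close to the line (5). Consider the second stage $s$ of any tail block other than the first and the last. Here $j(s)=l_k$ and $\kappa\le\delta_0t_s$. In the coordinates of its pocket, the curve is
$$u_{l_k}+\tau w+O(\delta_0),\qquad0\le\tau\le2\tau^*,$$
and its $N$ late cones have common value $\sigma\tau+O(\delta_0)$. Along it the walls of the pocket are
$$W_{l_k}=1+1/N+\tau w_{l_k}+O(\delta_0),\qquad W_b=\tau w_b+O(\delta_0)\quad(b\ne l_k).$$

By (4), $W_{l_k}$ crosses the common value transversally at $\tau=\tau^*+O(\delta_0)$, and the other walls are strictly higher there. Early cones of stage $s$ or later are everywhere at least $-1-\delta_0$. They too are higher, since $\sigma\tau^*<-1$. All remaining early cones are positive, by (I).

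The crossing is therefore a corner of $F$ with exactly $N+1$ active cones. Its distance from $o$ is $(\tau^*\|w\|+O(\delta_0))t_s$, so different stages give different corners. We obtain $(m-1)^{k+1}$ in all.

Each curve has one more crossing near $o$. Take $o$ as origin and $\kappa$ as unit. The curve is then $\tau w+O(\delta_0)$, and its late cones have value $-1+\sigma\tau+O(\delta_0)$. The walls through $o$ have values $\tau w_b+O(\delta_0)$, and the other early cones are positive. By (4), there is a corner at $\tau=1/(\sigma-w_{l_k})+O(\delta_0)$. In the original units its height is $O(\kappa)$ in absolute value, so it lies above $\max f$ by (8). This gives $(m-1)^k$ such corners.

Taking $m$ proportional to $n$ completes the proof. ∎

The procedure in [12] rejects an intersection whose $N+1$ samples lie in a hyperplane. This test rejects none of our corners. Among the $N+1$ samples, take the one belonging to the latest stage. It lies in the output balls of the blocks of the other $N$. By Proposition 3.2(c), its differences from them span the same space as $N$ vectors arbitrarily close to the $g_\alpha$ and $\nu_\alpha$, with one $\nu_\alpha$ omitted when $N$ is odd. These vectors are independent, by (3) with $\sigma=0$.

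Until the last late sample is taken, $M_n>0>\max f$. The stopping rule of [12] therefore does not end the run earlier, provided its tolerance is less than $|\max f|$. This tolerance depends on $n$ and is very small.

## 5. An example with many relative maxima

One might try to shorten the list by keeping only relative maxima. For freely placed samples, this does not reduce the exponent.

**Theorem 5.1.** *For fixed $N\ge3$, the largest number of interior relative maxima of $F_n$, over arbitrary samples with strictly Lipschitz values, has order $n^{\lfloor N/2\rfloor+1}$.*

**Proof.** Proposition 2.1 gives the upper bound. For the lower bound we may work in $R^N$ and then scale into the cube. We may also ignore the Lipschitz condition, since a cone whose vertex is on or above another cone can be deleted without changing the surface.

Edelsbrunner and Pach [5] proved that the complement of $n$ equal balls in $R^N$ can have order $n^{\lceil N/2\rceil}$ bounded components. Each contains a relative maximum of the distance to the centers. This settles odd $N$. For $N=2k$ we also use groups of points in orthogonal directions, as they do, and gain a further factor from unequal values.

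Let $v_1,\dots,v_k$ be the unit vectors of a regular simplex in $R^{k-1}$. In $R^k$, place cones with value $0$ at $A_\alpha=(v_\alpha,0)$. For small $z>0$ and $1\le j\le m$, put
$$z_j=(4k)^jz,\qquad P_j=(0,z_j),\qquad B_j=(\rho_jv_1,kz_j).$$
Give $B_j$ the value $1/2$, and choose $\rho_j>0$ so that its cone equals $\sqrt{1+z_j^2}$ at $P_j$. Then $\rho_j\to1/2$ as $z\to0$.

At $P_i$, the cone at $B_j$ exceeds the cones at the $A_\alpha$ by
$$z_j^2\bigl[\tfrac12(\Lambda-1)(\Lambda+1-4k)+o(1)\bigr],\qquad\Lambda=z_i/z_j.$$
This is positive for $i\ne j$. Thus exactly the cones at $B_j,A_1,\dots,A_k$ are active at $P_j$.

Fix $j$. Let $d_0,\dots,d_k$ be the distances from $P_j$ to these points, and $G_0,\dots,G_k$ the gradients of their cones at $P_j$. Let $\mu_0,\dots,\mu_k$ be the barycentric coordinates of $P_j$. Then $\sum\mu_\alpha d_\alpha G_\alpha=0$. As $z\to0$, we have $d_\alpha\to1$ for $\alpha\ge1$, and the coordinates tend to
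$$\bar\mu_0=\frac1k,\qquad\bar\mu_1=\frac{k-1}{2k^2},\qquad\bar\mu_\alpha=\frac{2k-1}{2k^2}\quad(\alpha\ge2).$$
These limits are positive and do not depend on $j$.

Now pass to $R^k\times R^k$. Keep the cones at $(B_j,0)$. Replace the cone at $A_\alpha$ by $m$ cones at $(A_\alpha,\delta se_\alpha)$, $1\le s\le m$, with values $-\delta^2(1-\bar\mu_\alpha)s^2/2$. Let $F$ be the resulting surface. As $\delta\to0$, uniformly on bounded sets,
$$\delta^{-2}\Bigl[F(P_j+\delta^2v,\delta x)-\sqrt{1+z_j^2}\Bigr]\longrightarrow\Psi(v,x)=\min_{0\le\alpha\le k}\{G_\alpha\cdot v+\psi_\alpha(x)\},$$
where
$$\psi_0=\frac{\|x\|^2}{2d_0},\qquad\psi_\alpha=\min_s\left\{\frac{\|x-se_\alpha\|^2}{2d_\alpha}-\frac{(1-\bar\mu_\alpha)s^2}2\right\}.$$

For bounded $x$, $\Psi\to-\infty$ as $\|v\|\to\infty$. The maximum over $v$ occurs where the $k+1$ terms are equal, so it is a fixed positive multiple of $2\sum\mu_\alpha d_\alpha\psi_\alpha(x)$. As $z\to0$, this last expression tends to
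$$\sum_{\alpha=1}^k\min_s\,(x^\alpha-\bar\mu_\alpha s)^2.$$

Consider the $(m-1)^k$ boxes $\prod_\alpha[\bar\mu_\alpha s_\alpha,\bar\mu_\alpha(s_\alpha+1)]$, with $1\le s_\alpha<m$. On each, the limit is strictly larger at the center than anywhere on the boundary. Take $z$ small, and then $\delta$ small. On the product of each box with a large ball in $v$, the rescaled surface then attains its maximum in the interior. Doing this for every $j$ gives $m(m-1)^k$ relative maxima from $(k+1)m$ cones. ∎

The samples in Theorem 5.1 are not claimed to come from a run. We do not know how many relative maxima, as opposed to corners, a run can produce.
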